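\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\gop}{\stackrel{P}{\longrightarrow}}
\newcommand{\god}{\stackrel{\mathcal D}{\longrightarrow}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{A Short Proof of the Limit Theorems for Weighted Cox Estimators of
Strain-Specific Vaccine Efficacy with Missing Strain Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the limit theorems of Heng, Sun and Gilbert (2022) for the
stratified cause-specific Cox model with causes of failure missing at random. The main
theorem is the joint asymptotic normality of the augmented inverse probability weighted
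(AIPW) estimators when both working models are correct. The same argument yields their
double robustness, and the consistency and asymptotic normality of the inverse probability
weighted (IPW) estimators. The score is reduced to an independent sum and a double sum,
and the double sum is bounded by a variance calculation. No martingale limit theorem or
weak convergence of processes is needed. We assume part of the original regularity
conditions, together with smoothness and root-$n$ estimation of the parametric working
models, which the original leaves implicit. The estimators are roots in the compact
parameter set of those conditions. The IPW theorems also use the unbiasedness of the
weighted risk-set averages asserted in the original. It is automatic for time-fixed
covariates, and an example shows that it cannot be omitted in general.
\end{abstract}

\section{Introduction}

A vaccine may protect better against some strains of a virus than against others. In an
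efficacy trial the strains act as competing causes of failure, and the cause is lost
whenever the virus cannot be sequenced. Heng, Sun and Gilbert (2022), henceforth HSG,
studied IPW and AIPW estimators for this problem under a stratified Cox model. Their
confidence intervals and tests rest on four limit theorems, which culminate in the joint
asymptotic normality of the AIPW estimators over all strains.

Three features separate these theorems from the complete-data theory. First, the IPW
risk-set weights depend on what happens to a subject later, so they are not predictable.
Second, the weights are estimated from the same sample. Lastly, AIPW weights can be
negative, so the weighted log-partial likelihood need not be concave. The martingale proof
of Andersen and Gill (1982) and its simplification through convexity by Hjort and Pollard
(1993) therefore do not apply as they stand.

The augmented weights are due to Robins, Rotnitzky and Zhao (1994). They were applied to
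missing causes by Gao and Tsiatis (2005) and Hyun, Lee and Sun (2012), and to missing
continuous marks by Sun and Gilbert (2012). HSG prepare for their proofs with two
filtrations, two families of martingales, a continuity assumption on the intensity in the
larger filtration, and covariate paths of bounded variation. The proofs themselves are in
a Web Appendix that is not part of the arXiv text and that we have not seen. Related
estimators were treated with empirical process theory by Breslow and Wellner (2007) and by
Bakoyannis, Zhang and Yiannoutsos (2020). The closest recent work is that of Hait (2026),
who obtains the AIPW influence function for a cross-fitted estimator. That result allows
flexible working models, but assumes bounded time-fixed covariates.

The proof given here rests on the observation that each subject plays two roles, as a
failure and as a member of risk sets, and carries one weight for each role. Both weights
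are unbiased. The remainder in the score is a sum over pairs consisting of a failure and a
subject at risk, and each pair term has mean zero given either member of the pair. Terms
from different pairs are then orthogonal, and predictability plays no part. The
Cauchy--Schwarz inequality removes the estimation of the weights from this remainder, so
neither stochastic equicontinuity nor sample splitting is required. One proposition covers
both estimators. It uses no limit theorems beyond the law of large numbers, and the
ordinary central limit theorem finishes the proof. As in HSG, the uniform convergence of
the risk-set averages is a hypothesis.

The ingredients are classical, and only their assembly into this proof is claimed here.
Linearizing the risk-set ratio follows Lin and Wei (1989). The orthogonality of degenerate
pair terms goes back to Hoeffding (1948), and Newey and McFadden (1994, Section 8) describe
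its use for two-step estimators. Locating the root as a concave maximum follows Andersen
and Gill (1982).

Section \ref{model} sets out the model, including an identity that the IPW theorems need
when covariates vary in time. Section \ref{estimation} puts the two estimating equations in
a common form. Section \ref{asymptotic} states the theorems, numbered as in HSG. The
Appendix gives the regularity conditions, including those on the working models, and the
proofs.

\section{The stratified competing risks model with missing causes}
\label{model}

There are $K$ strata of sizes $n_1,\ldots,n_K$, with total $n$. Subjects are independent,
and are identically distributed within strata. We write $E_k$ for expectation in stratum
$k$, add the subscript $ki$ for its $i$th subject, and use $|\cdot|$ for the Euclidean
norm.

A subject has follow-up time $X\in[0,\tau]$, failure indicator $\delta$, and covariates
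$Z(t)\in\RR^p$. A failure has a cause $V\in\{1,\ldots,J\}$ and auxiliary variables $A$. Put
$Y(t)=I(X\ge t)$ and $\Delta_j=I(\delta=1,V=j)$. In stratum $k$, the process
$N_j(t)=\Delta_jI(X\le t)$ has intensity $Y(t)\lambda_{0kj}(t)e^{\beta_j^\top Z(t)}$.
Vaccine efficacy against strain $j$ is $1-e^{\alpha_j}$, where $\alpha_j$ is the treatment
coordinate of $\beta_j$. We use the model only through its first moments: for Borel
$f\ge0$,
\begin{equation}\label{cox}
E_k\{\Delta_jf(X,Z(X))\}
=\int_0^\tau E_k\{Y(t)e^{\beta_j^\top Z(t)}f(t,Z(t))\}\lambda_{0kj}(t)\,dt .
\end{equation}

Let $R=0$ for a failure of unknown cause and $R=1$ otherwise. For a failure put
$W=(X,Z(X),A)$. Causes are missing at random, meaning that
\begin{equation}\label{mar}
P_k(R=1\mid\delta=1,W,V)=r_k(W).
\end{equation}
Write $\rho_{kj}(W)=P_k(V=j\mid\delta=1,W)$ and $\pi_k=\delta r_k(W)+1-\delta$. The
parametric working models for these probabilities are $r_k(W,\psi)$ and
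$\rho_{kj}(W,\varphi)$, and $\pi_k(\psi)=\delta r_k(W,\psi)+1-\delta$.

For $m=0,1,2$ let
\[
F^{(m)}(t,\theta)=Y(t)e^{\theta^\top Z(t)}Z(t)^{\otimes m},
\]
where $z^{\otimes m}$ is $1$, $z$ or $zz^\top$. Let $S_k^{(m)}$ and $s_k^{(m)}$ be the
sample mean and the expectation of $F^{(m)}$ in stratum $k$. Let
$\tilde S_k^{(m)}(t,\theta,\psi)$ and $\tilde s_k^{(m)}(t,\theta,\psi)$ be those of
$RF^{(m)}/\pi_k(\psi)$. Put $\bar z_k=s_k^{(1)}/s_k^{(0)}$ and
$I_k=s_k^{(2)}/s_k^{(0)}-\bar z_k^{\otimes2}$.

The IPW theory of HSG relies on the identity
\begin{equation}\label{risk}
E_k\{RF^{(m)}(t,\theta)/\pi_k\}=s_k^{(m)}(t,\theta),\qquad m=0,1,2,
\end{equation}
which their Section 2 states as a consequence of (\ref{mar}). It does follow, by
conditioning, if
\begin{equation}\label{history}
(R,V)\text{ is independent of }\{Z(t):t\le X\}\text{ given }\delta=1\text{ and }W.
\end{equation}
Property (\ref{history}) is automatic when the covariates are time-fixed or when $A$
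includes their history. In general (\ref{mar}) alone implies neither (\ref{risk}) nor the
consistency of the IPW estimator, as the example at the end of the Appendix shows. We
therefore list (\ref{risk}) among the hypotheses of the IPW theorems. The AIPW theorems
need neither (\ref{risk}) nor (\ref{history}).

\section{Estimation procedures}
\label{estimation}

Give each subject a risk weight $v$ and, for each cause, an event weight $w_j$:
\begin{align*}
\text{IPW:}\quad & v=\frac{R}{\pi_k(\psi)}, && w_j=\frac{R\Delta_j}{\pi_k(\psi)};\\
\text{AIPW:}\quad & v=1, && w_j=\frac{R\Delta_j}{\pi_k(\psi)}
 +\Big(1-\frac{R}{\pi_k(\psi)}\Big)\delta\rho_{kj}(W,\varphi).
\end{align*}
In both cases $w_j=0$ when $\delta=0$. The weights depend on $\eta=\psi$ for IPW and on
$\eta=(\psi,\varphi)$ for AIPW. A hat on a weight means evaluation at the fitted value
$\hat\eta_k$, which HSG obtain by maximum likelihood. Let $\hat S_k^{(m)}$ be the sample
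mean of $\hat vF^{(m)}$ in stratum $k$. Both estimating functions of HSG take the form
\begin{equation}\label{score}
U_j(\theta)=\sum_{k=1}^K\sum_{i=1}^{n_k}\hat w_{kij}
\Big\{Z_{ki}(X_{ki})-\frac{\hat S_k^{(1)}(X_{ki},\theta)}{\hat S_k^{(0)}(X_{ki},\theta)}\Big\}.
\end{equation}
The estimators $\hat\beta_{j,I}$ and $\hat\beta_{j,A}$ are the corresponding roots in the
parameter set $\Theta=[-M,M]^p$ of Condition A. They are defined arbitrarily if there is no
root. The vectors $\beta$, $\hat\beta_I$ and $\hat\beta_A$ are obtained by stacking over
$j$.

\section{Asymptotic properties of the two estimators}
\label{asymptotic}

Conditions A and B are stated in the Appendix. Condition A is a subset of HSG's condition
of that name. Condition B says that the weights are smooth in $\eta$ and that $\hat\eta_k$
converges at rate $n^{-1/2}$ to a limit $\eta_{k0}$. A working model is called correct if
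it equals the true probability at that limit. Let
$\Sigma=\mathrm{diag}(\Sigma_1,\ldots,\Sigma_J)$, with $\Sigma_j$ and $p_k$ as in (A.3).
For a subject in stratum $k$ put
\begin{align*}
a_{kj}&=\delta\{Z(X)-\bar z_k(X,\beta_j)\},\\
b_{kj}&=\int_0^\tau\{Z(t)-\bar z_k(t,\beta_j)\}Y(t)e^{\beta_j^\top Z(t)}\lambda_{0kj}(t)\,dt .
\end{align*}
Thus $\Delta_ja_{kj}-b_{kj}$ is the integral of $Z-\bar z_k$ against the compensated
counting process that HSG denote by $M_{kij}$.

\subsection{The inverse probability weighted estimator}

\begin{theorem}\label{cI}
Suppose that Conditions A and B and (\ref{risk}) hold, and that the model for $r_k$ is
correct for every $k$. With probability tending to one, each IPW equation has exactly one
root in $\Theta$. Moreover $\max_j|\hat\beta_{j,I}-\beta_j|\gop0$.
\end{theorem}

Let $\dot r_k$ be the gradient of $r_k(W,\psi)$ at $\psi_{k0}$. The score and information
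of the missingness model are $S_k^\psi=\delta(R-r_k)\dot r_k/\{r_k(1-r_k)\}$ and
$I_k^\psi=E_k(S_k^\psi)^{\otimes2}$. Like HSG, we take as given for the next theorem that
$I_k^\psi$ is finite and nonsingular and that
\begin{equation}\label{mle}
\hat\psi_k-\psi_{k0}=n_k^{-1}\sum_{i=1}^{n_k}(I_k^\psi)^{-1}S_{ki}^\psi+o_p(n^{-1/2}).
\end{equation}

\begin{theorem}\label{nI}
Under the hypotheses of Theorem \ref{cI} and (\ref{mle}),
\[
n^{1/2}(\hat\beta_I-\beta)\god N(0,\Sigma^{-1}\Sigma_I^*\Sigma^{-1}),\qquad
\Sigma_I^*=\sum_kp_kE_k\,\xi_{k,I}^{\otimes2},
\]
where $\xi_{k,I}$ has blocks
\[
\xi_{kj,I}=\frac{R}{\pi_k}(\Delta_ja_{kj}-b_{kj})+D_{kj}(I_k^\psi)^{-1}S_k^\psi,\qquad
D_{kj}=-E_k\Big\{(\Delta_ja_{kj}-b_{kj})\frac{R\delta\,\dot r_k^\top}{\pi_k^2}\Big\}.
\]
\end{theorem}

\subsection{The augmented inverse probability weighted estimator}

HSG's statements call the second working model $g_{kj}$, a symbol that they do not define.
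We read it as the model for $\rho_{kj}$, which is the one their estimator uses.

\begin{theorem}\label{cA}
Suppose that Conditions A and B hold and that in each stratum at least one of the two
working models is correct. With probability tending to one, each AIPW equation has exactly
one root in $\Theta$. Moreover $\max_j|\hat\beta_{j,A}-\beta_j|\gop0$. If also each
$r_k(W,\psi_{k0})$ is bounded away from zero and each $\hat\eta_k$ is asymptotically linear
with a centered square-integrable influence function, then $n^{1/2}(\hat\beta_A-\beta)$ has
a centered normal limit.
\end{theorem}

The main theorem identifies the limit when both models are correct.

\begin{theorem}\label{nA}
Suppose that Conditions A and B hold and that both working models are correct in every
stratum. Then
\[
n^{1/2}(\hat\beta_A-\beta)\god N(0,\Sigma^{-1}\Sigma_A^*\Sigma^{-1}),\qquad
\Sigma_A^*=\sum_kp_kE_k\,\xi_{k,A}^{\otimes2},
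\]
where $\xi_{k,A}$ has blocks
\[
\xi_{kj,A}=\Big\{\frac{R}{\pi_k}\Delta_j+\Big(1-\frac{R}{\pi_k}\Big)\delta\rho_{kj}(W)\Big\}a_{kj}-b_{kj}.
\]
\end{theorem}

This is HSG's $\xi^*_{kji,A}$, in the explicit form displayed after their Theorem 4.4.
Their efficiency comparison also follows.

\begin{corollary}\label{eff}
Under (\ref{history}) and the hypotheses of Theorems \ref{nI} and \ref{nA},
\[
\Sigma_I^*=\Sigma_A^*+\sum_kp_kE_k(\xi_{k,I}-\xi_{k,A})^{\otimes2}.
\]
\end{corollary}

\section*{Appendix}

\subsection*{Regularity conditions}

The conditions are imposed for all $k$ and $j$ and for $m=0,1,2$. We keep HSG's labels. We
omit their kernel condition (A.4) and the unused parts of (A.1) and (A.2), among them the
moment and bounded variation assumptions.

\medskip\noindent{\bf Condition A}
\begin{itemize}
\item[(A.1)] $\beta_j$ is interior to $\Theta=[-M,M]^p$, and $Z$ has left-continuous paths.
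\item[(A.2)] $s_k^{(m)}$ is continuous on $[0,\tau]\times\Theta$. Both
$S_k^{(m)}-s_k^{(m)}$ and $\tilde S_k^{(m)}-\tilde s_k^{(m)}$ are $O_p(n^{-1/2})$,
uniformly in $t\in[0,\tau]$, $\theta\in\Theta$ and $\psi\in[-L,L]^q$.
\item[(A.3)] $n_k/n\to p_k>0$, $s_k^{(0)}>0$ on $[0,\tau]\times\Theta$, and
\[
\Sigma_j=\sum_kp_k\int_0^\tau I_k(t,\beta_j)\,\mu_{kj}(dt)
\]
is positive definite, where $\mu_{kj}(dt)=s_k^{(0)}(t,\beta_j)\lambda_{0kj}(t)\,dt$.
\item[(A.5)] $r_k(W)\ge\varepsilon$ for all failures, for some constant $\varepsilon>0$.
\end{itemize}

HSG differentiate their working models and use standard likelihood asymptotics for them
without listing conditions. What we need is the following.

\medskip\noindent{\bf Condition B}
\begin{itemize}
\item[(B.1)] $\hat\eta_k-\eta_{k0}=O_p(n^{-1/2})$ for a nonrandom $\eta_{k0}$ whose
$\psi$-component $\psi_{k0}$ lies in $(-L,L)^q$.
\item[(B.2)] On a ball about $\eta_{k0}$ the weights are continuously differentiable in
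$\eta$. On that ball, they and their gradients are bounded by a variable $G$ with
$E_kG^2<\infty$.
\end{itemize}
For the logistic working models proposed by HSG, (B.2) is no extra restriction, as we check
after the proofs.

\subsection*{Proofs}

The second moments that we need are already implied by (A.2), through the classical
converse to the central limit theorem.

\begin{lemma}
Under (A.2), $E_k|F^{(m)}(t,\theta)|^2$ is bounded on $[0,\tau]\times\Theta$.
\end{lemma}

\begin{proof}
Write $n$ for $n_k$. Let $f_i$ be a coordinate of $F^{(m)}(t,\theta)$ for subject $i$, and
let $\phi_n$ be the characteristic function of $n^{-1/2}\sum_i(f_i-Ef_i)$. By (A.2) there
is a $u>0$, independent of $(t,\theta)$, with $|\phi_n(u)|^2\ge e^{-1}$ for all large $n$.
Also $|\phi_n(u)|^2=(1-y_n)^n\le e^{-ny_n}$, where
$y_n=E[1-\cos\{un^{-1/2}(f_1-f_2)\}]\in[0,1]$. Hence $ny_n\le1$, and Fatou's lemma gives
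$u^2\,\mathrm{Var}f_1\le1$. The means are bounded by continuity.
\end{proof}

From now on, weights without hats are evaluated at $\eta_{k0}$, and dots denote gradients
in $\eta$. Under the hypotheses of Theorem \ref{cI} for IPW, or those of the first sentence
of Theorem \ref{cA} for AIPW, $v$ is bounded and
\begin{equation}\label{unbiased}
E_k(w_j\mid\delta=1,W)=\rho_{kj}(W),\qquad E_k\{vF^{(m)}\}=s_k^{(m)}.
\end{equation}
For IPW this follows from (A.5), (\ref{mar}) and (\ref{risk}). For AIPW we have $v=1$, and
(\ref{mar}) gives the familiar product formula
\[
E_k(w_j\mid\delta=1,W)-\rho_{kj}(W)
=\Big\{\frac{r_k(W)}{r_k(W,\psi_{k0})}-1\Big\}\{\rho_{kj}(W)-\rho_{kj}(W,\varphi_{k0})\}=0 .
\]

\begin{proposition}
For either estimator, suppose that Conditions A and B and (\ref{unbiased}) hold and that
$v$ is bounded. Put $\zeta_{kj}=w_ja_{kj}-vb_{kj}$ and
$\Gamma_{kj}=E_k(a_{kj}\dot w_j^\top-b_{kj}\dot v^\top)$. Then $a_{kj}$ and $b_{kj}$ are
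square integrable, $E_k\zeta_{kj}=0$, and
\begin{equation}\label{expansion}
U_j(\beta_j)=\sum_k\Big\{\sum_i\zeta_{kji}+n_k\Gamma_{kj}(\hat\eta_k-\eta_{k0})\Big\}+o_p(n^{1/2}).
\end{equation}
With probability tending to one, $U_j$ has exactly one root $\hat\beta_j$ in $\Theta$. This
root is consistent, and
\begin{equation}\label{inversion}
\hat\beta_j-\beta_j=\{\Sigma_j^{-1}+o_p(1)\}\,n^{-1}U_j(\beta_j).
\end{equation}
\end{proposition}

\begin{proof}
In Steps 1 and 2 we work in one stratum, drop $k$ and $j$, and write $n$ for $n_k$. An
omitted argument $\theta$ equals $\beta_j$.

\medskip\noindent{\it Step 1: means and orders of magnitude.}
Put $h=(F^{(1)}-\bar zF^{(0)})/s^{(0)}$, a random function of $t$, so that
$b=\int h\,d\mu$. By compactness $s^{(0)}$ is bounded away from zero. Taking $f=1$ in
(\ref{cox}) then shows that $\mu$ is finite and that each baseline hazard is integrable.
We have
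\begin{equation}\label{moments}
\sup_tE|h(t)|^2+E|b|^2+E|a|^2+E\{\delta|h(X)|\}<\infty .
\end{equation}
Indeed, the Lemma bounds the first two terms. For the last two, sum (\ref{cox}) over the
causes; the expectations under the integral are bounded, by the Lemma and Cauchy--Schwarz.
From (\ref{cox}) and (\ref{unbiased}), whenever $wf(X)$ is integrable,
\begin{equation}\label{means}
E\{wf(X)\}=\int f\,d\mu,\qquad E\{vh(t)\}=0,\qquad E(wa)=E(vb)=0 .
\end{equation}

By Condition B, with probability tending to one, each fitted weight of subject $i$ is
within $G_i|\hat\eta-\eta_0|$ of its limit. Hence
\begin{equation}\label{weights}
\sum_i(\hat v_i-v_i)^2=O_p(1),\qquad\sum_i|\hat w_i-w_i|=O_p(n^{1/2}),\qquad
\sum_i|\hat w_i|=O_p(n).
\end{equation}
Also
\begin{equation}\label{uniform}
\sup_{t,\theta}|\hat S^{(m)}(t,\theta)-s^{(m)}(t,\theta)|=O_p(n^{-1/2}).
\end{equation}
For AIPW this is (A.2). For IPW, combine (A.2) and the Lemma with the bound
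$|\tilde s^{(m)}(t,\theta,\psi)-s^{(m)}(t,\theta)|\le|\psi-\psi_0|\,E\{G|F^{(m)}(t,\theta)|\}$,
which holds near $\psi_0$ by (\ref{unbiased}) and (B.2).

\medskip\noindent{\it Step 2: the score at the true value.}
Let $\hat h=n^{-1}\sum_l\hat v_lh_l=(\hat S^{(1)}-\bar z\hat S^{(0)})/s^{(0)}$. By
(\ref{uniform}), uniformly in $t$,
\[
\hat h=O_p(n^{-1/2}),\qquad
\frac{\hat S^{(1)}}{\hat S^{(0)}}-\bar z=\hat h\,\frac{s^{(0)}}{\hat S^{(0)}}=\hat h+O_p(n^{-1}).
\]
By (\ref{weights}), the contribution of the stratum to $U_j(\beta_j)$ is therefore, up to
$O_p(1)$,
\begin{equation}\label{key}
\sum_i\hat w_ia_i-\sum_iw_i\hat h(X_i)
=\sum_i(\hat w_ia_i-\hat v_ib_i)-\frac1n\sum_{i,l}\hat v_lH_{il},
\qquad H_{il}=w_ih_l(X_i)-b_l .
\end{equation}
The derivative of $wa-vb$ in $\eta$ is continuous and is dominated by the integrable
variable $G(|a|+|b|)$. By Taylor's formula, dominated convergence and the law of large
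numbers, the first sum on the right is
$\sum_i\zeta_i+n\{\Gamma+o_p(1)\}(\hat\eta-\eta_0)$.

It remains to show that the last term of (\ref{key}) is $o_p(n^{1/2})$. With
$c_l=n^{-1}\sum_{i\ne l}H_{il}$, that term is
\begin{equation}\label{three}
\sum_lv_lc_l+\sum_l(\hat v_l-v_l)c_l+\frac1n\sum_l\hat v_lH_{ll}.
\end{equation}
For $i\ne l$, independence gives
$E|H_{il}|^2\le2Ew^2\sup_tE|h(t)|^2+2E|b|^2<\infty$, and (\ref{means}) gives
\[
E(H_{il}\mid\text{subject }l)=0,\qquad E(v_lH_{il}\mid\text{subject }i)=0 .
\]
So the summands of $c_l$ are orthogonal. Likewise, off-diagonal terms $v_lH_{il}$ and
$v_{l'}H_{i'l'}$ are orthogonal unless $\{i,l\}=\{i',l'\}$: integrate out a subject that
appears only once. Thus
\[
E\Big|\sum_lv_lc_l\Big|^2\le2E|v_2H_{12}|^2,\qquad E\sum_l|c_l|^2\le E|H_{12}|^2 .
\]
The first term of (\ref{three}) is therefore $O_p(1)$. So is the second, by
Cauchy--Schwarz and (\ref{weights}). The norm of the third is at most
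\[
\max_l|\hat v_l|\cdot\big(1+\max_l|w_l|\big)\cdot
\frac1n\sum_l\{\delta_l|h_l(X_l)|+|b_l|\}=O_p(1)\,o_p(n^{1/2})\,O_p(1).
\]
Here the first factor is bounded by (\ref{weights}) and the boundedness of $v$, the second
by $Ew^2<\infty$, and the third by (\ref{moments}). Summing over strata proves
(\ref{expansion}). In particular, $n^{-1}U_j(\beta_j)\gop0$.

\medskip\noindent{\it Step 3: the root.}
The function $U_j$ is the gradient of
\[
\ell(\theta)=\sum_{k,i}\hat w_{kij}\{\theta^\top Z_{ki}(X_{ki})-\log\hat S_k^{(0)}(X_{ki},\theta)\}.
\]
By (\ref{weights}), (\ref{uniform}) and (\ref{means}), uniformly on $\Theta$,
\[
-n^{-1}U_j'(\theta)=n^{-1}\sum_{k,i}w_{kij}I_k(X_{ki},\theta)+o_p(1)
\gop\Sigma_j(\theta):=\sum_kp_k\int I_k(t,\theta)\,\mu_{kj}(dt).
\]
The law of large numbers is needed only on finite grids of $\theta$, since $I_k$ is
uniformly continuous and $w_j$ is integrable.

Now $x^\top I_k(t,\theta)x$ is the variance of $x^\top Z(t)$ under an exponential tilt of
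its law given $Y(t)=1$. Whether it vanishes does not depend on $\theta$. By (A.3),
$\Sigma_j(\theta)$ is therefore positive definite for every $\theta\in\Theta$, and it is
continuous. So there is a $c>0$ such that, with probability tending to one, all eigenvalues
of $-U_j'$ exceed $cn$ throughout $\Theta$, whatever the signs of the weights.

On this event $\ell$ is strictly concave on $\Theta$, and its maximizer $\hat\beta_j$ there
satisfies
\[
0\le\ell(\hat\beta_j)-\ell(\beta_j)
\le|U_j(\beta_j)|\,|\hat\beta_j-\beta_j|-\tfrac12cn|\hat\beta_j-\beta_j|^2 .
\]
Hence $|\hat\beta_j-\beta_j|\le2|U_j(\beta_j)|/(cn)\gop0$. With probability tending to one
the maximizer is thus interior, and it is the only root in $\Theta$. Integrating $U_j'$
along the segment from $\beta_j$ to $\hat\beta_j$ gives (\ref{inversion}).
\end{proof}

\begin{proof}[Proof of Theorems \ref{cI}--\ref{nA}]
The Proposition gives existence, uniqueness and consistency, simultaneously for the
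finitely many causes. In each assertion of normality the limiting weights are bounded, so
$\zeta_{kj}$ is square integrable. It suffices to write (\ref{expansion}) as
$U_j(\beta_j)=\sum_{k,i}\xi_{kji}+o_p(n^{1/2})$, where $\xi_{kji}$ is a fixed, centered,
square-integrable function of subject $ki$ for each $k$ and $j$. The multivariate central
limit theorem in each stratum, applied to the vectors stacked over $j$, and
(\ref{inversion}) then give a normal limit with covariance
$\Sigma^{-1}(\sum_kp_kE_k\xi_k^{\otimes2})\Sigma^{-1}$.

For Theorem \ref{nI}, $w_j=v\Delta_j$ and $\dot v=-R\delta\dot r_k/\pi_k^2$. Thus
$\Gamma_{kj}=D_{kj}$, and substituting (\ref{mle}) gives $\xi_{kj}=\xi_{kj,I}$. For the
last assertion of Theorem \ref{cA}, substitute the assumed expansion of $\hat\eta_k$. For
Theorem \ref{nA}, the derivatives at $\eta_{k0}$ are, when $\delta=1$,
\[
\frac{\partial w_j}{\partial\psi}=-\frac{R(\Delta_j-\rho_{kj})}{r_k^2}\,\dot r_k,\qquad
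\frac{\partial w_j}{\partial\varphi}=\Big(1-\frac{R}{r_k}\Big)\frac{\partial\rho_{kj}}{\partial\varphi}.
\]
By (\ref{mar}), both have mean zero given $\delta=1$ and $W$. Since $a_{kj}$ is determined
by $\delta$ and $W$, and $\dot v=0$, we get $\Gamma_{kj}=0$. Hence
$\xi_{kj}=\zeta_{kj}=\xi_{kj,A}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{eff}]
Let $Q$ consist of $\delta$, $X$, $\delta A$ and $\{Z(t):t\le X\}$. Put
$e_{kj}=\delta\rho_{kj}a_{kj}-b_{kj}$, a function of $Q$. Then
\begin{align*}
\xi_{kj,A}&=e_{kj}+\frac{R}{\pi_k}(\Delta_j-\delta\rho_{kj})a_{kj},\\
\xi_{kj,I}-\xi_{kj,A}&=\frac{R-\pi_k}{\pi_k}\,e_{kj}+D_{kj}(I_k^\psi)^{-1}S_k^\psi .
\end{align*}
By (\ref{mar}) and (\ref{history}), $E_k(\xi_{kj,A}\mid Q,R)=e_{kj}$, while
$\xi_{k,I}-\xi_{k,A}$ is a function of $(Q,R)$ with mean zero given $Q$. So
$\xi_{k,A}$ and $\xi_{k,I}-\xi_{k,A}$ are uncorrelated.
\end{proof}

\subsection*{Two remarks on the hypotheses}

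These remarks are not used in the proofs.

\medskip\noindent{\it Condition (B.2) for logistic models.}
Suppose that $r_k(W,\psi)^{-1}=1+e^{-\psi^\top W}$ with $\psi_{k0}\in(-L,L)^q$, and that
$\rho_{kj}$ is modeled by logistic or multinomial logistic regression on $W$. The argument
of the Lemma, applied to $\tilde S_k^{(0)}(0,0,\psi)$, shows that
$E_k(\delta Re^{-2\psi^\top W})<\infty$ at each vertex $\psi$ of $[-L,L]^q$. With (A.5),
this gives $E_k(\delta e^{2L\|W\|_1})<\infty$. Near $\eta_{k0}$, the weights and their
gradients are bounded by a constant multiple of $1+\delta e^{L\|W\|_1}$. So Condition A
implies (B.2) for these models.

\medskip\noindent{\it Identity (\ref{risk}) cannot be dropped from Theorems \ref{cI} and
\ref{nI}.}
Take identically distributed strata, $\tau=1$, baseline hazards equal to one, all
$\beta_j=0$, no auxiliary variables and no censoring before $\tau$. Let $\sigma$ be a fair
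random sign independent of $(X,\delta,V)$, and set
\[
Z(t)=\sigma(\tfrac12-t)_+,\qquad
P(R=1\mid\delta=1,X,V,\sigma)=\tfrac12\{1+\sigma(X-\tfrac12)_+\}.
\]
The vector $W$ reveals $\sigma$ only when $X<1/2$. So (\ref{mar}) holds with
$r_k\equiv1/2$, and the intercept-only logistic model is correct. Conditions A and B hold.
For (A.2), note that the averages there are combinations, with bounded continuous
coefficients, of finitely many empirical subsurvival functions.

At $\theta=0$ and $\psi=\psi_{k0}$ we have $s_k^{(1)}=0$ and
$\tilde s_k^{(0)}=s_k^{(0)}$, but $\tilde s_k^{(1)}=\kappa(\frac12-t)_+$, where
$\kappa=E\{\delta(X-\frac12)_+\}>0$. Since $E\{w_jZ(X)\}=0$, the IPW score satisfies
\[
n^{-1}U_j(0)\gop-\kappa\int_0^1(\tfrac12-t)_+\,dt=-\kappa/8 .
\]
As $Z$ is bounded, $\sup_\theta n^{-1}|U_j'(\theta)|=O_p(1)$. Hence no sequence of roots is
consistent. Adding an independent treatment indicator with coefficient zero leaves this
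coordinate of $U_j(0)$ unchanged.

\end{document}
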